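\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{Stochastic approximation with inexact projections:\\ an exact criterion for equicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Robbins--Monro algorithm constrained to an arbitrary compact set, with projections that are optimal only up to a factor asymptotically at most $\lambda\ge1$. Under the Kushner--Clark noise condition, we give a necessary and sufficient condition for the equicontinuity on which the ODE method rests. We also determine all possible limit curves and their best Lipschitz constant. For convex, Clarke regular or semialgebraic sets, the condition says that an explicit set of sharp boundary points is totally disconnected. For a hyperrectangle in $\Rd$ it reads $(d-2)\lambda^2<d-1$. This extends the theorem of Borowski and Miasojedow on exact projections onto hyperrectangles. As applications, we obtain a convergence theorem and sharp condition number thresholds for projections in a varying metric.
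\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic approximation looks for a root of a function $h$ that can be observed only with noise. To keep the iterates bounded, or to respect constraints, one returns them to a compact set $K\subseteq\Rd$ after every step. The theory usually assumes that this is done by the Euclidean projection. In practice the nearest point may be computed only approximately, or with respect to a metric that changes from step to step. This paper determines how much inexactness the usual method of analysis can bear.

Let $h:K\to\Rd$ satisfy $|h|\le H$, where $H>0$, and let $x_1\in K$. We consider the iteration
\begin{equation}\label{eq:SA}\tag{SA}
 u_n=x_n+\gamma_n\big(h(x_n)+e_n\big)\,,\qquad x_{n+1}=u_n-P_n\in K\,.
\end{equation}
For a fixed $\lambda\ge1$, all that we ask of the corrections $P_n$ is
\begin{equation}\label{eq:con-l}\tag{Con-$\lambda$}
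 |P_n|\le\lambda_n\dist(u_n,K)\quad\text{for some }\lambda_n\ge1\text{ with }\limsup_{n\to\infty}\lambda_n\le\lambda\,.
\end{equation}
Exact projections correspond to $\lambda_n\equiv1$. With $t_n\coloneqq\sum_{k<n}\gamma_k$, the positive step sizes and the noise are subject to
\begin{equation}\label{eq:con-g}\tag{Con-$\gamma$}
 \gamma_n\to0\,,\qquad t_n\to\infty\,,
\end{equation}
\begin{equation}\label{eq:con-e}\tag{Con-$e$}
 \lim_{n\to\infty}\ \max\Big\{\Big|\sum_{k=n}^{m-1}\gamma_ke_k\Big| : m\ge n,\ t_m-t_n\le T\Big\}=0\quad\text{for every }T>0\,.
\end{equation}
The last condition is that of Kushner and Clark~\cite{KC}. It allows unbounded noise. Our statements are deterministic, and for random noise they apply to every sample path on which the assumptions hold.

The first step of the ODE method is to show that the interpolated iterates and the interpolated sums of corrections are equicontinuous. Borowski and Miasojedow~\cite{BM} observed that this step is incomplete in~\cite[Theorem 5.2.1]{KY}. Their main result, \cite[Theorem 3.1]{BM}, supplies it for exact projections onto a hyperrectangle and shows that the limiting correction term is Lipschitz. Their noise is a sum of a vanishing sequence and a sequence whose weighted series converges, so it satisfies~\eqref{eq:con-e}. They leave open the case of a general convex set. Other results on exact projections concern convex sets with bounded noise~\cite{MMM}, closed sets with martingale noise~\cite{DDKL}, and polyhedra with Markov noise~\cite{SBM}.

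The closest results outside stochastic approximation concern the Skorokhod problem. Estimates for normal reflection go back to Tanaka~\cite{Tanaka} for convex domains; see~\cite{GKV} for a recent treatment of prox-regular sets. Exact projections onto convex sets can be handled by such estimates, and we do not regard that case as the new part of this paper. Inexact projections resemble oblique reflection with a whole cone of permitted directions. Costantini~\cite{Costantini} proved compactness of the solutions when these cones are not simultaneously too large and too skewed. Her condition excludes cones that contain a line. Ramanan~\cite{Ramanan} allowed such cones, and proved a closure theorem and well-posedness for a class of polyhedral problems. Inexact projections without noise are studied in, for instance, \cite{AFP,GV}. We know of no earlier necessary and sufficient condition for~\eqref{eq:SA}. Note that the projection error cannot be absorbed into the noise: it may be of order $\gamma_n|e_n|$, and nothing forces it to average out.

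We make three contributions. First, for every compact $K$ and every $\lambda\ge1$ we define a geometric travel cost $\rho$ on $K$. Equicontinuity holds for all drifts and noises if and only if $\rho$ is positive between distinct points, and the possible limit curves are then exactly those that are $H$-Lipschitz for $\rho$ (Theorem~\ref{theo:main}). Second, we compute $\rho$ for convex, Clarke regular and semialgebraic sets. There the criterion is that a set of sharp boundary points be totally disconnected (Theorem~\ref{theo:explicit}). In particular, the conclusion of~\cite[Theorem 3.1]{BM} holds for every $\lambda$ on a planar convex body, while on a hyperrectangle it holds if and only if
\[
 (d-2)\lambda^2<d-1\,.
\]
Third, we prove a convergence theorem. On a cube it has the different sharp threshold $(d-1)\lambda^2<d$.

Section~\ref{sec:prel} introduces the interpolations and the cost $\rho$. Section~\ref{sec:res} contains the two main theorems, their proofs, and the limit equation. Section~\ref{sec:app} treats convergence and projections in a varying metric.

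\section{Preliminary concepts}\label{sec:prel}

Throughout, $K\subseteq\Rd$ is nonempty and compact, $(\gamma_n)_n$ is a fixed sequence satisfying~\eqref{eq:con-g}, $\B$ is the closed unit ball, and
\[
 \sigma\coloneqq\sqrt{1-\lambda^{-2}}\in[0,1)\,.
\]
A \emph{run} with drift $h$ is a sequence $(x_n,P_n,e_n)_n$ satisfying~\eqref{eq:SA}, \eqref{eq:con-l} and~\eqref{eq:con-e}. It has \emph{convergent noise} if $\sum_n\gamma_ne_n$ converges. Such noise satisfies the assumptions of~\cite{BM}. In every run $\gamma_ne_n\to0$ and $|P_n|\le\lambda_n|u_n-x_n|$, so
\begin{equation}\label{eq:small}
 P_n\to0\,,\qquad x_{n+1}-x_n\to0\,.
\end{equation}
For $t\ge0$ we put
\[
 X_n(t)=x_m\,,\qquad Z_n(t)=\sum_{k=n}^{m-1}P_k\,,\qquad\text{where }t_m\le t_n+t<t_{m+1}\,.
\]
The function $Z_n$ of~\cite{BM} differs from ours by a constant and a uniformly vanishing term.

\begin{defin}
A sequence of functions $f_n:[0,\infty)\to\Rd$ is \emph{equicontinuous in the extended sense}, or briefly \emph{equicontinuous}, if for every $T>0$
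\[
 \lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup\{|f_n(t)-f_n(s)| : s,t\le T,\ |t-s|\le\delta\}=0\,.
\]
\end{defin}

If also $(f_n(0))_n$ is bounded, the extended Arzel\`a--Ascoli theorem~\cite[Section 4.2]{KY} says that every subsequence has a further subsequence converging locally uniformly to a continuous function. We call such limits of $(X_n)_n$ or $(X_n,Z_n)_n$ the \emph{limits} of the run. By~\eqref{eq:con-e},
\begin{equation}\label{eq:sum}
 X_n(t)+Z_n(t)=x_n+\int_0^th(X_n(s))\,ds+o(1)\quad\text{locally uniformly in }t\,.
\end{equation}
Hence $X+Z$ is $H$-Lipschitz for every limit $(X,Z)$, and $(X_n)_n$ is equicontinuous if and only if $(Z_n)_n$ is. Both properties are equivalent to
\begin{equation}\label{eq:E}
 x_{m_k}-x_{n_k}\to0\quad\text{whenever}\quad n_k\le m_k\,,\quad n_k\to\infty\,,\quad t_{m_k}-t_{n_k}\to0\,.
\end{equation}

We turn to the geometry of $K$; see~\cite[Chapter 6]{RW} for background. A unit vector $\nu$ is a \emph{proximal normal} at $q\in K$ if, for some $R>0$, the open ball with centre $q+R\nu$ and radius $R$ misses $K$. Let $\cN(x)$ be the set of limits of unit proximal normals at points tending to $x$. For convex $K$ these are the usual unit outer normals. Define
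\[
 G(x)=\co\cN(x)\,,\qquad \alpha(x)=\dist(0,G(x))\,,\qquad S=\{x\in K:\alpha(x)\le\sigma\}\,,
\]
with $\alpha(x)=\infty$ if $G(x)=\emptyset$. At a smooth boundary point of a convex body $\alpha=1$, and on the edge of a convex wedge $\alpha$ is the sine of half the opening angle. We call the points of $S$ \emph{sharp}. Their role is similar to that of the $\mathcal V$-set in~\cite{Ramanan}. The map $G$ is bounded and has closed graph, so $\alpha$ is lower semicontinuous and $S$ is compact. The normal cone of the exact theory is replaced by the convex cone
\[
 C(x)=\begin{cases}
 \{0\}&\text{if }\alpha(x)=\infty\,,\\
 \R_+\big(G(x)+\sigma\B\big)&\text{if }\sigma<\alpha(x)<\infty\,,\\
 \Rd&\text{if }x\in S\,.
 \end{cases}
\]
Vectors in $G(x)+\sigma\B$ have length at least $\alpha(x)-\sigma$. It follows that $C$ has closed graph, so $(x,\xi)\mapsto\dist(-\xi,C(x))$ is lower semicontinuous.

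\begin{defin}[Travel cost]
The \emph{cost} of a Lipschitz curve $Y$ in $K$, defined on a compact interval, is
\[
 \ell(Y)=\int\dist\big(-\dot Y(t),C(Y(t))\big)\,dt\,.
\]
A \emph{$\delta$-jump} is a pair of points of $K$ that lie within distance $\delta$ of one and the same point of $S$. A \emph{$\delta$-route} from $a$ to $b$ is a finite sequence $a=z_0,\dots,z_J=b$ in which each point is joined to the next by a Lipschitz curve in $K$ or by a $\delta$-jump. Its cost is the sum of the costs of its curves. Let $\rho_\delta(a,b)\in[0,\infty]$ be the infimum of these costs, and let
\[
 \rho(a,b)=\sup_{\delta>0}\rho_\delta(a,b)=\lim_{\delta\to0}\rho_\delta(a,b)\,.
\]
We call $\rho$ \emph{nondegenerate} if $\rho(a,b)>0$ whenever $a\ne b$.
\end{defin}

In general $\rho$ need not be symmetric. It takes a simple form under the chain rule condition
\begin{equation}\label{eq:con-K}\tag{Con-$K$}
 \text{for every Lipschitz curve $Y$ in $K$,}\quad \dot Y(t)\perp\cN(Y(t))\ \text{ for a.e. }t\,.
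\end{equation}
This holds if $K$ is Clarke regular, that is, if $\langle\nu,y-x\rangle\le o(|y-x|)$ for $\nu\in\cN(x)$ and $K\ni y\to x$. Indeed, it suffices to take $y=Y(t\pm\ve)$. Convex sets, prox-regular sets and $C^1$ submanifolds are Clarke regular. Condition~\eqref{eq:con-K} also holds for semialgebraic $K$. By~\cite[Theorem 5.8]{DDKL}, a locally Lipschitz semialgebraic function $f$ satisfies $(f\circ Y)'(t)=\langle v,\dot Y(t)\rangle$ for a.e.\ $t$ and all $v$ in the Clarke subdifferential $\partial f(Y(t))$. For $f=\dist(\cdot,K)$ we have $f\circ Y=0$, and $\cN(x)\subseteq\partial f(x)$ because the elements of $\cN(x)$ are limits of gradients of $f$.

\section{Results}\label{sec:res}

The main theorem makes no assumption on $K$ beyond compactness.

\begin{theo}\label{theo:main}
Let $K\subseteq\Rd$ be nonempty and compact, let $\lambda\ge1$ and $H>0$, and let $(\gamma_n)_n$ satisfy~\eqref{eq:con-g}. There is a Borel function $h_*:K\to H\B$, depending only on $K$ and $H$, such that the following hold.
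\begin{itemize}
\item[(i)] If $\rho$ is nondegenerate, then for every $h:K\to H\B$ and every run, $(X_n)_n$ and $(Z_n)_n$ are equicontinuous. Every limit $X$ satisfies
\begin{equation}\label{eq:rholip}
 \rho(X(s),X(t))\le H(t-s)\quad\text{for }0\le s\le t\,.
\end{equation}
\item[(ii)] If $\rho$ is nondegenerate, then every $X:[0,\infty)\to K$ satisfying~\eqref{eq:rholip} is a limit of a run with drift $h_*$ and convergent noise. The least common Lipschitz constant of the limits $X$ in (i) is
\[
 L_*=H\sup_{a\ne b}\frac{|a-b|}{\rho(a,b)}\in[0,\infty]\,.
\]
If $L_*<\infty$, every limit $Z$ is Lipschitz with constant $H+L_*$.
\item[(iii)] If $\rho$ is degenerate, there is a run with drift $h_*$ and convergent noise for which neither $(X_n)_n$ nor $(Z_n)_n$ is equicontinuous. If $S$ is not totally disconnected, such a run exists for every bounded drift.
\end{itemize}
\end{theo}

Here the empty set counts as totally disconnected, and $L_*=0$ if $K$ is a point. The runs in (ii) and (iii) have deterministic noise and $\lambda_n\to\lambda$ from above. Thus, for $\lambda=1$, part (i) covers exact projections, whereas (ii) and (iii) concern asymptotically exact ones.

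The second theorem makes the criterion explicit. Put
\[
 \mu(x)=\sqrt{1-\sigma^2/\alpha(x)^2}\quad\text{for }x\in K\setminus S\,,\qquad \mu=0\quad\text{on }S\,.
\]
This function is lower semicontinuous and positive outside $S$.

\begin{theo}\label{theo:explicit}
Let $K$ satisfy~\eqref{eq:con-K}. Then $\ell(Y)=\int\mu(Y)|\dot Y|\,dt$ for every Lipschitz curve $Y$ in $K$, and $\rho$ is nondegenerate if and only if $S$ is totally disconnected. Hence, for any given bounded drift, $(X_n)_n$ and $(Z_n)_n$ are equicontinuous in every run if and only if $S$ is totally disconnected.

Moreover, let $E\supseteq S$ be a compact set of one-dimensional Hausdorff measure zero. If $\mu\ge c>0$ on $K\setminus E$, then $L_*\le H/c$.
\end{theo}

Let us describe the proof of Theorem~\ref{theo:main}. Condition~\eqref{eq:con-l} forces a small correction to make an angle of at most about $\arcsin\sigma$ with a normal. Away from $S$ such vectors cannot cancel each other. We therefore follow the iterates with a clock that counts the lengths of the corrections as well as time, a device familiar from the theory of constrained processes (compare~\cite{Kurtz}). In the limit we see a Lipschitz curve whose cost is paid by the drift. Near $S$ we have no such control, and we treat the motion there as a sequence of jumps.

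For the converse, note that a noise with small partial sums can move the iterate among finitely many nearby points as often as we like. Each visit collects a correction. The displacements due to the noise telescope, while the corrections add up, and this takes asymptotically no time. Near a sharp point the corrections generate every direction.

We begin with the two lemmas needed for (i). In both, a run with $|h|\le H$ is fixed.

\begin{lem}\label{lem:dir}
For every $y\in K$ and $\ve>0$ there is $\eta>0$ such that
\[
 \frac{P_i}{|P_i|}\in\lambda\big(G(y)+(\sigma+\ve)\B\big)\quad\text{whenever}\quad i>1/\eta\,,\quad|x_i-y|<\eta\,,\quad P_i\ne0\,.
\]
If $G(y)=\emptyset$, this means that there is no such $i$.
\end{lem}

\begin{proof}
Otherwise the inclusion fails along a sequence of indices $i\to\infty$ with $x_i\to y$, $P_i\ne0$ and $P_i/|P_i|\to p$. For such an $i$, the Lipschitz function $\phi(t)=\dist(x_{i+1}+tP_i,K)$ satisfies $\phi(0)=0$ and $\phi(1)\ge|P_i|/\lambda_i$. So $\phi'(t)\ge|P_i|/\lambda_i$ at some $t\in(0,1)$. This $t$ is not a minimum point of $\phi$, so $\phi(t)>0$.

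Let $q_i$ be a point of $K$ nearest to $x_{i+1}+tP_i$. Then $\nu_i=(x_{i+1}+tP_i-q_i)/\phi(t)$ is a proximal normal at $q_i$, and $|q_i-x_{i+1}|\le2|P_i|$. The function $s\mapsto|x_{i+1}+sP_i-q_i|$ majorizes $\phi$ and agrees with it at $t$. Hence
\[
 \langle\nu_i,P_i\rangle=\phi'(t)\ge|P_i|/\lambda_i\,.
\]
By~\eqref{eq:small}, $q_i\to y$. Passing to a subsequence, we get $\nu\in\cN(y)$ with $\langle\nu,p\rangle\ge1/\lambda$. Then $|p/\lambda-\nu|^2\le1-\lambda^{-2}=\sigma^2$. So the inclusion holds for all large $i$ in our sequence, a contradiction.
\end{proof}

\begin{lem}\label{lem:window}
Let $\rho$ be nondegenerate and let $U\subseteq K\setminus S$ be compact. Suppose that $n_k\le m_k$, $n_k\to\infty$, $t_{m_k}-t_{n_k}\to\tau<\infty$, and $x_i\in U$ for $n_k\le i\le m_k$. Then, along a subsequence, $x_{n_k}$ and $x_{m_k}$ converge to the initial and the final point of a Lipschitz curve $Y$ in $U$ with $\ell(Y)\le H\tau$.
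\end{lem}

\begin{proof}
For $n_k\le i\le m_k$ put
\[
 \theta^k_i=\sum_{j=n_k}^{i-1}(\gamma_j+|P_j|)\,,\qquad\Theta_k=\theta^k_{m_k}\,.
\]
By~\eqref{eq:small}, the increments of this clock tend to zero uniformly as $k\to\infty$.

Assume first that $(\Theta_k)_k$ is bounded. Define functions on $[0,\infty)$ by
\[
 (\Gamma_k,W_k,A_k,Q_k)(\theta^k_i)=\sum_{j=n_k}^{i-1}\big(\gamma_j,\ |P_j|,\ \gamma_jh(x_j),\ P_j\big)\,,
\]
affine between these points and constant after $\Theta_k$. They are uniformly Lipschitz. Along a subsequence they converge uniformly to $(\Gamma,W,A,Q)$, while $\Theta_k\to\Theta$ and $x_{n_k}\to a$. We have $\Gamma(\Theta)=\tau$, and a.e.\ on $[0,\Theta]$
\[
 \dot\Gamma,\dot W\ge0\,,\qquad\dot\Gamma+\dot W=1\,,\qquad|\dot A|\le H\dot\Gamma\,.
\]
Let $Y=a+A-Q$. By~\eqref{eq:SA} and~\eqref{eq:con-e}, $\max_i|x_i-Y(\theta_i^k)|\to0$. So $Y$ maps $[0,\Theta]$ into $U$ and has the required endpoints.

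Let $\theta\in(0,\Theta)$ be a point of differentiability of the four functions, let $y=Y(\theta)$, and let $\ve>0$. If $\theta'>\theta$ is close to $\theta$ and $k$ is large, Lemma~\ref{lem:dir} applies to all steps whose clock intervals meet $[\theta,\theta']$. If $G(y)=\emptyset$, it gives $\dot W(\theta)=0$ and $\dot Q(\theta)=0$. Otherwise, by convexity,
\[
 Q_k(\theta')-Q_k(\theta)\in\lambda\big(W_k(\theta')-W_k(\theta)\big)\big(G(y)+(\sigma+\ve)\B\big)\,.
\]
Letting $k\to\infty$, $\theta'\downarrow\theta$ and $\ve\to0$, in this order, we obtain
\begin{equation}\label{eq:Qdot}
 \dot Q(\theta)\in\lambda\dot W(\theta)\big(G(y)+\sigma\B\big)\,.
\end{equation}
In both cases $\dot Q\in C(Y)$. Hence $\dist(-\dot Y,C(Y))\le|\dot A|\le H\dot\Gamma$, and $\ell(Y)\le H\tau$.

We note that $\tau=0$ forces $\Theta=0$. Indeed, if $\tau=0<\Theta$, then $\dot A=0$ and $\dot W=1$ a.e., and~\eqref{eq:Qdot} gives $|\dot Y|\ge\lambda(\alpha(Y)-\sigma)>0$ a.e. So $Y$ is a nonconstant curve of cost zero, which contradicts nondegeneracy.

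It remains to exclude that $\Theta_k\to\infty$ along a subsequence. In that case, for large $k$, the interval $[n_k,m_k]$ contains at least $\lfloor\Theta_k/2\rfloor$ nonoverlapping subintervals whose clock lengths lie in $[1,2]$. The least of their durations in the time scale $(t_n)_n$ tends to zero. Applied to the subintervals of least duration, the first part of the proof gives $\tau=0$ and $\Theta\ge1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(i)]
Let $n_k\le m_k$ and $n_k\to\infty$. We claim that
\begin{equation}\label{eq:claim}
 x_{n_k}\to a\,,\quad x_{m_k}\to b\,,\quad t_{m_k}-t_{n_k}\to\tau<\infty\qquad\Longrightarrow\qquad\rho(a,b)\le H\tau\,.
\end{equation}
The case $\tau=0$ gives~\eqref{eq:E}, since $K$ is compact and $\rho$ is nondegenerate. The case $\tau=t-s$ gives~\eqref{eq:rholip}.

If $S=\emptyset$, then~\eqref{eq:claim} follows from Lemma~\ref{lem:window}. Otherwise fix $\delta>0$ and let $U=\{x\in K:\dist(x,S)\ge\delta\}$. We take $k$ so large that $|x_{i+1}-x_i|<\delta$ for $i\ge n_k$. Consider the maximal intervals of indices in $[n_k,m_k]$ on which $x_i\in U$. Call such an interval an \emph{excursion} if it contains an $i$ with $\dist(x_i,S)\ge3\delta$.

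An excursion that does not begin at $n_k$ begins within $2\delta$ of $S$, so it contains two iterates at distance at least $\delta$ from each other. By Lemma~\ref{lem:window} with $\tau=0$ and nondegeneracy, the durations of such excursions are bounded below by a positive constant for large $k$. So the number of excursions is bounded. We pass to a subsequence along which this number is a constant $J$ and the durations converge to $\tau_1,\dots,\tau_J$. Then $\sum_j\tau_j\le\tau$. By Lemma~\ref{lem:window}, we may assume that the endpoints of the $j$-th excursion converge to those of a curve $Y_j$ with $\ell(Y_j)\le H\tau_j$. We may also assume that $n_k$ belongs to an excursion for all $k$ or for none, and likewise for $m_k$.

Fix $k$ so large that all these endpoints, as well as $x_{n_k}$ and $x_{m_k}$, are within $\delta$ of their limits. In the list $a,x_{n_k},\dots,x_{m_k},b$ replace the $j$-th excursion by $Y_j$, for each $j$. If $n_k$ belongs to an excursion, then $Y_1$ starts at $a$, and similarly at the other end. Any two excursions are separated by at least one remaining iterate. Each remaining iterate lies within $3\delta$ of $S$ and within $2\delta$ of its neighbours in the new list, so it is joined to them by $5\delta$-jumps. We have obtained a $5\delta$-route, and $\rho_{5\delta}(a,b)\le H\tau$. Since $\delta$ is arbitrary, \eqref{eq:claim} follows.
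\end{proof}

We now prepare the converse statements, starting with the drift $h_*$. Let $K'$ be the set of points all of whose neighbourhoods meet $K$ in an uncountable set. Then $K\setminus K'$ is countable. Enumerate all pairs $(B_j,v_j)$, where $B_j$ is a rational open ball with $B_j\cap K$ uncountable and $v_j$ belongs to a fixed countable dense subset of the sphere of radius $H$. Choose distinct points $q_j\in B_j\cap K'$. Put $h_*(q_j)=v_j$, and $h_*=0$ elsewhere. The zeros of $h_*$ are dense in $K$. On any open set that meets $K$ in an uncountable set, the values of $h_*$ approximate every vector of length $H$.

To build a run, we prescribe $x_i$ and $P_i$ and let~\eqref{eq:SA} define the noise. If we start from $x_n=a$, then
\[
 \sum_{k=n}^{i-1}\gamma_ke_k=x_i-y_i\,,\qquad\text{where}\quad y_i\coloneqq a+\sum_{k=n}^{i-1}\big(\gamma_kh(x_k)-P_k\big)\,.
\]
An \emph{$\ve$-piece} from $(n,a)$ to $(m,b)$, where $m>n$, consists of points $x_n=a,\dots,x_m=b$ of $K$ and vectors $P_n,\dots,P_{m-1}$ such that, for all relevant $i$,
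\begin{equation}\label{eq:piece}
 |P_i|\le(\lambda+\ve)\dist(x_{i+1}+P_i,K)\,,\qquad|x_i-y_i|\le\ve\,.
\end{equation}
An infinite concatenation of pieces whose parameters $\ve$ have a finite sum is a run with convergent noise. The same is true if it is preceded by finitely many steps with constant $x_i$ and $P_i=0$.

Fix $\ve>0$ and let $\sigma'=\sqrt{1-(\lambda+\ve)^{-2}}\in(\sigma,1)$. A \emph{push} is a pair $(q,p)$ with $q\in K$ and $p=\beta(\nu+v)$, where $\beta\ge0$, $\nu$ is a unit proximal normal at $q$, and $|v|<\sigma'$. For a unit vector $\nu$ and $|v|<1$ we have
\begin{equation}\label{eq:angle}
 \langle\nu+v,\nu\rangle=\tfrac12\big(|\nu+v|^2+1-|v|^2\big)\ge\sqrt{1-|v|^2}\,|\nu+v|\,.
\end{equation}
The exterior ball at $q$ gives $\dist(q+tp,K)\ge R-|R\nu-tp|=t\langle p,\nu\rangle+O(t^2)$. Hence every push satisfies
\begin{equation}\label{eq:push}
 |tp|\le(\lambda+\ve)\dist(q+tp,K)\quad\text{for all sufficiently small }t\ge0\,.
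\end{equation}

Let $D_\delta(z)$ be the convex cone of finite, possibly empty, sums $\sum_lp_l$, where $(q_l,p_l)$ are pushes with $|q_l-z|<2\delta$. Then
\begin{equation}\label{eq:cone}
 C(x)\subseteq D_\delta(z)\quad\text{for }x\in K\text{ with }|x-z|\le\delta\,.
\end{equation}
To see this, fix $\sigma''\in(\sigma,\sigma')$. Each $\nu\in\cN(x)$ is a limit of proximal normals at points tending to $x$, so $\nu+\sigma''\B\subseteq D_\delta(z)$. By convexity, $G(x)+\sigma''\B\subseteq D_\delta(z)$. This proves~\eqref{eq:cone} for $x\notin S$. For $x\in S$, the set $G(x)+\sigma''\B$ is a neighbourhood of $0$, so $D_\delta(z)=\Rd$.

\begin{lem}[Waiting]\label{lem:wait}
Let $h$ be bounded, $z\in K$ and $\ve>0$. Assume that $h=h_*$ or $z\in S$. For every sufficiently large $n$ there are $\ve$-pieces from $(n,z)$ to $(m,z)$, with $m$ arbitrarily large, whose points all lie within $\ve$ of $z$.
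\end{lem}

\begin{proof}
If $h=h_*$, choose a zero $q$ of $h_*$ within $\ve/2$ of $z$. Put $x_i=q$ for $n<i<m$ and let all corrections vanish. Then $y_i=z+\gamma_nh_*(z)$ for $i>n$, and~\eqref{eq:piece} holds once $H\gamma_n\le\ve/2$.

Let $z\in S$. By~\eqref{eq:cone}, $D_{\ve/4}(z)=\Rd$. Represent each coordinate vector and its negative as an element of this cone. This gives pushes $(q_l,p_l)$, $1\le l\le J$, with $|q_l-z|<\ve/2$, such that every $w\in\Rd$ equals $\sum_lc_lp_l$ for some $0\le c_l\le|w|$. We let the iterates visit $q_1,\dots,q_J,z$ cyclically. The sum $w$ of the terms $\gamma_ih(x_i)$ over a cycle is then known in advance. We use the correction $c_lp_l$ on arriving at $q_l$ and the correction $0$ on arriving at $z$. After each cycle $y_i$ is back at $z$. Moreover, $|w|\le(J+1)\sup|h|\sup_{i\ge n}\gamma_i$ for all cycles. So, for large $n$, \eqref{eq:push} applies to all the corrections, and $|y_i-z|\le\ve/2$ throughout.
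\end{proof}

\begin{lem}[Travelling]\label{lem:travel}
Let $\ve>0$, $\delta=\ve\min\{1,H\}/8$, $0\le\tau<\infty$ and $\rho_\delta(a,b)\le H\tau$. For $h=h_*$ and every sufficiently large $n$, there is an $\ve$-piece from $(n,a)$ to some $(m,b)$ with $|t_m-t_n-\tau|\le\ve$. If $a$ and $b$ lie in one connected component of $S$ and $\tau=0$, the same holds for every bounded $h$.
\end{lem}

\begin{proof}
Take a $\delta$-route $z_0,\dots,z_J$ from $a$ to $b$ of cost less than $H\tau+\delta$. After subdividing its curves and deleting the constant ones, we may assume that each curve is nonconstant and has diameter at most $\delta$. Then $|z_{j+1}-z_j|\le2\delta$ for all $j$. If $(z_j,z_{j+1})$ is a jump, then $D_\delta(z_j)=\Rd$ by~\eqref{eq:cone}. If the two points are joined by a curve $Y$, then~\eqref{eq:cone} and the sublinearity of the distance to a convex cone give
\[
 \dist\big(z_j-z_{j+1},D_\delta(z_j)\big)\le\int\dist\big(-\dot Y,D_\delta(z_j)\big)\,dt\le\ell(Y)\,.
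\]
So there are finitely many pushes $(q_{j,l},p_{j,l})$ with $|q_{j,l}-z_j|<2\delta$, and vectors $w_j$ that vanish for the jumps, such that
\[
 z_{j+1}-z_j=w_j-\sum_lp_{j,l}\,,\qquad\sum_j|w_j|<H\tau+\delta\,.
\]
Put $\tau_j=|w_j|/H$. If $w_j\ne0$, the open ball of radius $2\delta$ about $z_j$ contains a nonconstant curve of $K$. We can therefore choose points $\bar q_j\in K$ in these balls so that
\begin{equation}\label{eq:drifterr}
 \sum_{j:\,w_j\ne0}|w_j-\tau_jh_*(\bar q_j)|<\delta\,.
\end{equation}
Fix an integer $N$ so large that the inequality in~\eqref{eq:push} holds with $t=1/N$ for all our pushes, and $|w_j|+\sum_l|p_{j,l}|\le N\delta$ for all $j$.

The piece consists of stages $j=0,\dots,J-1$. Stage $j$ repeats the following cycle $N$ times.
\begin{itemize}
\item For each $l$, make one step with $x_{i+1}=q_{j,l}$ and $P_i=p_{j,l}/N$.
\item If $w_j\ne0$, stay at $\bar q_j$ for time $\tau_j/N$. That is, make steps with $x_{i+1}=\bar q_j$ and $P_i=0$ until their step sizes add up to at least $\tau_j/N$.
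\end{itemize}
If $\sum_j\tau_j<\tau$, we then stay for time $\tau-\sum_j\tau_j$ at a zero of $h_*$ within $\delta$ of $b$. We finish with one step to $b$, with zero correction.

The first condition in~\eqref{eq:piece} holds by the choice of $N$. The number of pushes and stays does not depend on $n$. So the push steps, the first and last steps of the stays, and the final step contribute in total $o(1)$ to the time and to the sums of $\gamma_ih(x_i)$, as $n\to\infty$. Thus the duration is $\max\{\tau,\sum_j\tau_j\}+o(1)$, which is within $\ve$ of $\tau$ for large $n$.

A cycle of stage $j$ moves $y_i$ by $(\tau_jh_*(\bar q_j)-\sum_lp_{j,l})/N+o(1)$, where the first term is absent if $w_j=0$. By~\eqref{eq:drifterr}, at the ends of these cycles $y_i$ is within $\delta+o(1)$ of the segment $[z_j,z_{j+1}]$. Within a cycle it moves by at most $\delta+o(1)$. Hence each step of stage $j$ ends with $|y_i-z_j|\le4\delta+o(1)$ and $|x_i-z_j|\le2\delta$. The steps after the last stage end with both points within $\delta+o(1)$ of $b$. Therefore $|x_i-y_i|\le6\delta+o(1)\le\ve$ throughout, for large $n$.

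Finally, two points of a connected subset of $S$ are joined by a $\delta$-route made of jumps only. For this route and $\tau=0$ there are no stays, and the argument uses only the boundedness of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(ii) and (iii)]
We build runs in rounds. Round $k$ consists of finitely many pieces from Lemma~\ref{lem:travel}, leading from a base point back to it, followed by one piece from Lemma~\ref{lem:wait}. The parameters $\ve$ of round $k$ add up to at most $2^{-k}$. The waiting piece lasts until the index is large enough for all pieces of round $k+1$. Before the first round the iterate rests at the base point. The result is a run with convergent noise. Let $n_k$ be the first index of round $k$. Note that $\rho(a,b)<\infty$ implies $\rho_\delta(b,a)<\infty$ for every $\delta$, because a reversed route is a route. So Lemma~\ref{lem:travel} always provides a return trip.

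Let $a\ne b$ and $\tau=\rho(a,b)/H<\infty$. In each round we travel from $a$ to $b$ with this value of $\tau$, return, and wait. We obtain indices $m_k$ with
\[
 x_{n_k}=a\,,\qquad x_{m_k}=b\,,\qquad t_{m_k}-t_{n_k}\to\tau\,.
\]
If $\tau=0$, this violates~\eqref{eq:E}. If $a$ and $b$ lie in one component of $S$, both trips and the waiting are available for every bounded drift. This proves (iii).

Let $\rho$ be nondegenerate. By (i), the run just constructed has a limit with $X(0)=a$ and $X(\tau)=b$. So no common Lipschitz constant is smaller than $L_*$. By~\eqref{eq:rholip}, $L_*$ is such a constant. The bound for $Z$ follows because $X+Z$ is $H$-Lipschitz.

Finally, let $X$ satisfy~\eqref{eq:rholip}. Choose finite sets $I_k\subseteq[0,k]$ containing all multiples of $1/k$ in $[0,k]$. In round $k$ we travel through the points $X(t)$, $t\in I_k$, in order, taking for $\tau$ the gaps between consecutive elements of $I_k$. Then we return to $X(0)$ and wait. For each $t\in I_k$ we have $X(t)=X_{n_k}(t')$ with $|t'-t|\le2^{-k}$. By the equicontinuity from (i),
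\begin{equation}\label{eq:grid}
 \max_{t\in I_k\cap[0,T]}|X_{n_k}(t)-X(t)|\to0\quad\text{for every }T>0\,.
\end{equation}
Given any sequence $s_k\to t$, we may choose $I_k$ to contain $s_k$ and $t$ for large $k$. Then~\eqref{eq:grid} and equicontinuity give $X(s_k)\to X(t)$. So $X$ is continuous, and~\eqref{eq:grid} together with equicontinuity shows that $X_{n_k}\to X$ locally uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:explicit}]
For the formula for $\ell$, it suffices by~\eqref{eq:con-K} to show that $\dist(-\xi,C(x))=\mu(x)|\xi|$ when $\xi\perp\cN(x)$. This is clear if $x\in S$ or $\alpha(x)=\infty$. Otherwise write $\alpha=\alpha(x)$ and $\mu=\mu(x)$. Then
\[
 \dist(-\xi,C(x))=\min_{\beta\ge0}\ \min_{g\in G(x)}\big(|\xi+\beta g|-\beta\sigma\big)=\min_{\beta\ge0}\Big(\sqrt{|\xi|^2+\beta^2\alpha^2}-\beta\sigma\Big)=\mu|\xi|\,.
\]
The last equality is the Cauchy--Schwarz inequality for $(|\xi|,\beta\alpha)$ and the unit vector $(\mu,\sigma/\alpha)$, with equality at $\beta=\sigma|\xi|/(\mu\alpha^2)$.

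If $S$ is not totally disconnected, two distinct points are joined by routes of $\delta$-jumps for every $\delta$, so $\rho$ is degenerate.

For the lower bounds, let $\psi:\Rd\to\R$ be $1$-Lipschitz and let $c,\delta>0$. Suppose that $\psi$ is constant on each ball $z+\delta\B$ with $z\in S$, and constant near each point of $K$ at which $\mu<c$. Then $\delta$-jumps do not change $\psi$, and $c|(\psi\circ Y)'|\le\mu(Y)|\dot Y|$ a.e.\ along every Lipschitz curve in $K$. Hence
\begin{equation}\label{eq:test}
 \rho(a,b)\ge c\,|\psi(b)-\psi(a)|\,.
\end{equation}

Let $S$ be totally disconnected and $a\ne b$. The compact totally disconnected set $S\cup\{a,b\}$ splits into disjoint compact sets $F\ni a$ and $F'\ni b$. Let $3\delta$ be the distance between them. The compact set $\{x\in K:\delta\le\dist(x,F)\le2\delta\}$ misses $S$, so $\mu\ge c$ on it for some $c>0$. With $\psi=\min\{2\delta,\max\{\delta,\dist(\cdot,F)\}\}$, inequality~\eqref{eq:test} gives $\rho(a,b)\ge c\delta>0$. The statement about runs now follows from Theorem~\ref{theo:main}.

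For the last assertion, let $a\ne b$ and $\pi(x)=\langle x-a,b-a\rangle/|b-a|$. The set $\pi(E)\subseteq\R$ is compact and Lebesgue null, so the measure $|E_\delta|$ of its closed $\delta$-neighbourhood $E_\delta$ tends to zero with $\delta$. Applying~\eqref{eq:test} to $\psi(x)=\int_0^{\pi(x)}\mathbf 1_{\R\setminus E_\delta}(s)\,ds$, we get $\rho(a,b)\ge c(|a-b|-|E_\delta|)$. Letting $\delta\to0$ gives $L_*\le H/c$.
\end{proof}

Let us evaluate the criterion for convex sets.

\begin{coro}\label{coro:convex}
Let $K$ be compact and convex, with nonempty interior, and let $d\ge2$.
\begin{itemize}
\item[(a)] Let $K$ be a polytope, and let $\alpha_1$ be the least value of $\alpha$ on the relative interiors of its edges. All runs are equicontinuous if and only if $\sigma<\alpha_1$, and then $L_*=H/\sqrt{1-\sigma^2/\alpha_1^2}$. For a hyperrectangle the condition is $(d-2)\lambda^2<d-1$, and
\[
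 L_*=\frac{\lambda H}{\sqrt{d-1-(d-2)\lambda^2}}\,.
\]
\item[(b)] If $z+r\B\subseteq K\subseteq z+R\B$ and $\sigma<r/R$, then $S=\emptyset$, all runs are equicontinuous, and $L_*\le H/\sqrt{1-\sigma^2R^2/r^2}$.
\item[(c)] If $d=2$, then for every $\lambda$ all runs are equicontinuous, and $L_*\le\lambda H$.
\end{itemize}
\end{coro}

\begin{proof}
(a) The function $\alpha$ is constant on the relative interior of each face and does not increase on passing to a subface. So $\alpha\ge\alpha_1$ outside the set $E$ of vertices. If $\sigma\ge\alpha_1$, then $S$ contains an edge. If $\sigma<\alpha_1$, Theorem~\ref{theo:explicit} gives equicontinuity and the upper bound for $L_*$. The cost of a minimizing edge gives the lower bound.

At a point of a hyperrectangle with $k$ active constraints we may, after reflections, identify $\cN(x)$ with the set of unit vectors in $\R_+^k$. The coordinates of every element of $G(x)$ then add up to at least $1$, and $(1/k,\dots,1/k)\in G(x)$. So $\alpha(x)=1/\sqrt k$ and $\alpha_1=1/\sqrt{d-1}$.

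(b) For $\nu\in\cN(x)$ we have $\langle\nu,x-z\rangle\ge r$, because $z+r\nu\in K$. The same inequality holds on $G(x)$, so $\alpha\ge r/R$. Apply Theorem~\ref{theo:explicit} with $E=\emptyset$.

(c) At a boundary point with exterior angle $\varphi$ we have $\alpha=\cos(\varphi/2)$, and these angles add up to at most $2\pi$. So $E=\{\alpha\le\alpha_0\}$ is finite for every $\alpha_0\in(\sigma,1)$. Theorem~\ref{theo:explicit} gives $L_*\le H/\sqrt{1-\sigma^2/\alpha_0^2}$, and we let $\alpha_0\to1$.
\end{proof}

The two conclusions of~\cite[Theorem 3.1]{BM}, equicontinuity and the Lipschitz property of $Z$, can come apart even for a convex body.

\begin{exa}
Let $K=\{\xi\in\R^3:|\xi_3|\le1-\xi_1^2-2\xi_2^2\}$. Its boundary is smooth away from the rim $\{\xi_1^2+2\xi_2^2=1,\ \xi_3=0\}$. On the rim the normal cone is generated by $(2\xi_1,4\xi_2,\pm1)$, so $\alpha^2=(4+8\xi_2^2)/(5+8\xi_2^2)$. For $\lambda<\sqrt5$ we have $S=\emptyset$, and both conclusions hold. For $\lambda>\sqrt5$ the set $S$ contains an arc, and equicontinuity fails for some runs.

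For $\lambda=\sqrt5$ we have $S=\{(\pm1,0,0)\}$, so all runs are equicontinuous. On the rim $\mu^2=2\xi_2^2/(5+10\xi_2^2)\le\xi_2^2$. Let $Y$ parametrize the rim by arc length, starting from $(1,0,0)$. Then $\mu(Y(s))\le s$, so $X(t)=Y(\sqrt{2Ht})$ satisfies~\eqref{eq:rholip}. By Theorem~\ref{theo:main}(ii), $X$ is a limit of a run. Neither $X$ nor the corresponding $Z$ is Lipschitz near $t=0$.
\end{exa}

The next step of the ODE method is to identify the equation solved by the limits. We write $T_K(x)=\{\xi:\langle\xi,\nu\rangle\le0\text{ for all }\nu\in\cN(x)\}$ for the Clarke tangent cone, and $\Pi_A$ for the Euclidean projection onto a closed convex set $A$.

\begin{prop}\label{prop:ode}
Let $\rho$ be nondegenerate and let $(X,Z)$ be a limit of a run. Then $\dot Z(t)\in C(X(t))$ whenever $Z$ is differentiable at $t$. If $h$ is continuous and $L_*<\infty$, then
\begin{equation}\label{eq:di}
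 \dot X\in h(X)-C(X)\quad\text{a.e.}
\end{equation}
If~\eqref{eq:con-K} holds, $\lambda=1$ and $S=\emptyset$, then $X$ and $Z$ are Lipschitz and $|\dot X|^2+|\dot Z|^2\le H^2$ a.e. For continuous $h$ we then have $\dot X=\Pi_{T_K(X)}(h(X))$ a.e.
\end{prop}

\begin{proof}
Let $y=X(t)$. There is nothing to prove if $y\in S$. If $G(y)=\emptyset$, then $Z$ is constant near $t$ by Lemma~\ref{lem:dir}. Otherwise, for $0<\ve<\alpha(y)-\sigma$, the convex cone $\R_+(G(y)+(\sigma+\ve)\B)$ is closed. By Lemma~\ref{lem:dir} it contains $Z(t')-Z(t)$ for $t'>t$ close to $t$, and hence it contains $\dot Z(t)$. The intersection of these cones is $C(y)$, which proves the first claim. For continuous $h$, passing to the limit in~\eqref{eq:sum} gives $X(t)+Z(t)=X(0)+\int_0^th(X(s))\,ds$, and~\eqref{eq:di} follows.

Under the last set of assumptions $\mu\equiv1$, so $L_*\le H$. The cone $C(x)$ is generated by $\cN(x)$ and is polar to $T_K(x)$. By~\eqref{eq:con-K}, $\dot X\perp C(X)$ a.e., so $\dot X\in T_K(X)$ and $\dot X\perp\dot Z$. The claims follow from $|\dot X+\dot Z|\le H$ and from Moreau's decomposition of $h(X)=\dot X+\dot Z$.
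\end{proof}

In particular, we recover the case left open in~\cite{BM}. For exact projections onto any nonempty compact convex set, $(X_n)_n$ and $(Z_n)_n$ are equicontinuous and both limits are $H$-Lipschitz. If $K$ has interior points, this follows from the bound $\alpha\ge r/R$, Theorem~\ref{theo:explicit} and Proposition~\ref{prop:ode}. The case of a single point is trivial. In the remaining case, the iterates form a run in the affine hull of $K$, with drift and noise projected onto its direction space. The component of $Z_n$ orthogonal to this space is controlled by~\eqref{eq:sum}, and again $\dot X\perp\dot Z$. For comparison, the Lipschitz constant for $Z$ obtained in~\cite{BM} is at least $dH$.

\section{Applications}\label{sec:app}

We first consider convergence of the iterates. A few sharp points do no harm to equicontinuity, but each of them can trap the algorithm.

\begin{theo}\label{theo:conv}
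If $z\in S$, then for every bounded drift there is a run with convergent noise such that $x_n\to z$.

Suppose instead that $S=\emptyset$ and that~\eqref{eq:con-K} holds. Let $h$ be continuous, let $V$ be $C^1$ near $K$, and assume that we are in one of the following cases:
\begin{itemize}
\item[(a)] $\langle\nabla V(x),\nu\rangle\ge\sigma|\nabla V(x)|$ for all $x\in K$ and $\nu\in\cN(x)$, and $f\coloneqq h$;
\item[(b)] $\lambda=1$, and $f(x)\coloneqq\Pi_{T_K(x)}(h(x))$.
\end{itemize}
Assume that $\langle\nabla V,f\rangle\le0$ on $K$, and let $\Lambda$ be the closure of the set where equality holds. If $V(\Lambda)$ has empty interior, then $\dist(x_n,\Lambda)\to0$ in every run.
\end{theo}

\begin{proof}
For the first statement, concatenate pieces from Lemma~\ref{lem:wait} with $\ve=2^{-k}$, each lasting until the next one is available.

For the second, $\mu$ has a positive minimum on $K$, so $L_*<\infty$ by Theorem~\ref{theo:explicit}. In case (a), $\langle\nabla V(x),p\rangle\ge0$ for all $p\in C(x)$. So in both cases Proposition~\ref{prop:ode} gives
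\[
 (V\circ X)'\le\langle\nabla V(X),f(X)\rangle\quad\text{a.e.}
\]
for every limit $X$. Hence $V(X(t))<V(X(0))$ for all $t>0$ whenever $X(0)\notin\Lambda$.

The rest is the standard Lyapunov argument, as in~\cite{BHS,DDKL}. Suppose that $V(x_n)$ does not converge. Choose $\liminf V(x_n)<c<c'<\limsup V(x_n)$ with $c\notin V(\Lambda)$. There are $n_k<m_k$ with $n_k\to\infty$ such that $V(x_{m_k})>c'$ and $V(x_{n_k})\le c<V(x_i)$ for $n_k<i\le m_k$. By~\eqref{eq:small}, $V(x_{n_k})\to c$. By~\eqref{eq:E}, $t_{m_k}-t_{n_k}\ge\tau$ for some $\tau>0$ and all large $k$. So a subsequential limit $X$ of $(X_{n_k})_k$ satisfies $V(X(0))=c\le V(X(t))$ for $t<\tau$. This is impossible, since $X(0)\notin\Lambda$.

Thus $V(x_n)$ converges, and $V\circ X$ is constant for every limit $X$. Every accumulation point of $(x_n)_n$ is the initial point of some limit, so it belongs to $\Lambda$.
\end{proof}

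In case (b), the factors $\lambda_n$ may tend to $1$ arbitrarily slowly, even though the noise is unbounded. Taking $h=-\nabla V$ covers projected stochastic gradient descent. Then $\langle\nabla V,f\rangle=-|f|^2$, and $\Lambda=\{x:-\nabla V(x)\in C(x)\}$ is the set of Clarke stationary points. Case (a) allows a relative error that does not vanish, and on a cube it is sharp.

\begin{coro}\label{coro:cube}
Let $K=[-1,1]^d$, and let $h$ be continuous with $\langle h(x),x\rangle<0$ for $x\ne0$. Every run converges to $0$ if and only if $(d-1)\lambda^2<d$.
\end{coro}

\begin{proof}
The inequality is equivalent to $\sigma<1/\sqrt d$. If it fails, the vertices are sharp, and some run converges to a vertex. If it holds, then $S=\emptyset$, and $\langle x,\nu\rangle=\sum_i|\nu_i|\ge1\ge\sigma|x|$ for $\nu\in\cN(x)$. So Theorem~\ref{theo:conv}(a) applies with $V(x)=|x|^2/2$.
\end{proof}

Our second application concerns preconditioned methods, which project in a metric that depends on the step. Let $K$ be convex and let
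\begin{equation}\label{eq:metric}
 x_{n+1}=\operatorname*{arg\,min}_{x\in K}\ \langle M_n(u_n-x),u_n-x\rangle\,,
\end{equation}
where the $M_n$ are symmetric positive definite matrices with condition numbers $\kappa_n$. We assume nothing about how $M_n$ varies with $n$.

\begin{theo}\label{theo:metric}
Let $K$ be compact and convex, $\kappa\ge1$, and $\lambda=(\kappa+1)/(2\sqrt\kappa)$, so that $\sigma=(\kappa-1)/(\kappa+1)$. All the results above, including the converse statements, remain true when~\eqref{eq:con-l} is replaced by~\eqref{eq:metric} with $\limsup_n\kappa_n\le\kappa$. In particular, for a hyperrectangle with $d\ge3$, equicontinuity holds for all such iterations if and only if
\[
 \kappa<\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\,.
\]
In the setting of Corollary~\ref{coro:cube} with $d\ge2$, all such iterations converge to $0$ if and only if $\kappa<(\sqrt d+1)/(\sqrt d-1)$.
\end{theo}

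\begin{proof}
Equation~\eqref{eq:metric} holds if and only if $M_nP_n$ lies in the normal cone of $K$ at $x_{n+1}$. After multiplying $M_n$ by a positive scalar, we have $M_n^{-1}=I+B_n$ with $\|B_n\|=\sigma_n\coloneqq(\kappa_n-1)/(\kappa_n+1)$. So a nonzero $P_n$ is a positive multiple of $\nu+B_n\nu$ for some $\nu\in\cN(x_{n+1})$. By convexity of $K$ and~\eqref{eq:angle},
\[
 \dist(u_n,K)\ge\langle P_n,\nu\rangle\ge\sqrt{1-\sigma_n^2}\,|P_n|\,.
\]
Thus~\eqref{eq:con-l} holds, and the positive statements apply.

For the converse statements, we check that the runs constructed above have the form~\eqref{eq:metric}. In an $\ve$-piece from Lemma~\ref{lem:wait} or Lemma~\ref{lem:travel}, every nonzero correction is $P_n=\beta(\nu+v)$ with $\beta>0$, $\nu\in\cN(x_{n+1})$ and $|v|<\sigma'$. If $P_n=0$ or $v=0$, take $M_n=I$. Otherwise choose a symmetric orthogonal matrix $O$ with $O\nu=v/|v|$, and put $M_n=(I+|v|O)^{-1}$. Then $M_nP_n=\beta\nu$ and $\kappa_n\le(1+\sigma')/(1-\sigma')$. This bound tends to $\kappa$ as $\ve\to0$.

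The two thresholds are the inequalities $\sigma<1/\sqrt{d-1}$ and $\sigma<1/\sqrt d$, written in terms of $\kappa$.
\end{proof}

The proof of Theorem~\ref{theo:main}(i) uses the drift only through the bound $|h(x_n)|\le H$. It therefore also applies when $h(x_n)$ is replaced by any sequence bounded by $H$, such as a bounded preconditioned drift $M_n^{-1}h(x_n)$ or a selection of subgradients of a Lipschitz function.

\begin{thebibliography}{99}

\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146, 2021.

\bibitem{BHS} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44:328--348, 2005.

\bibitem{BM} M.~Borowski and B.~Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.

\bibitem{Costantini} C.~Costantini. The Skorohod oblique reflection problem in domains with corners and application to stochastic differential equations. \emph{Probab. Theory Related Fields} 91:43--70, 1992.

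\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20:119--154, 2020.

\bibitem{GKV} J.~G. Garrido, N.~Kazi-Tani and E.~Vilches. Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets. arXiv:2601.11445, 2026.

\bibitem{GV} J.~G. Garrido and E.~Vilches. Catching-up algorithm with approximate projections for Moreau's sweeping processes. arXiv:2308.08093, 2023.

\bibitem{Kurtz} T.~G. Kurtz. Random time changes and convergence in distribution under the Meyer--Zheng conditions. \emph{Ann. Probab.} 19:1010--1034, 1991.

\bibitem{KC} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Second edition, Springer, 2003.

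\bibitem{MMM} S.~Majewski, B.~Miasojedow and E.~Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916, 2018.

\bibitem{Ramanan} K.~Ramanan. Reflected diffusions defined via the extended Skorokhod map. \emph{Electron. J. Probab.} 11:934--992, 2006.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{SBM} R.~Singh, V.~S. Borkar and E.~Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9:163--177, 1979.

\end{thebibliography}

\end{document}
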